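\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amsfonts,amssymb,amsthm,enumerate,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\title{Selective Prediction and the Worst-Case Cost of List Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Selective prediction shows that an arbitrary sequence can be forecast, on average, at a randomly chosen timescale. We ask what such forecasts are worth to a data structure that must be fast on \emph{every} operation. In the list labeling problem, up to $n$ items are kept in sorted order in an array of $(1+\eps)n$ slots, and an update costs the number of items it moves. We prove that, against a non-adaptive adversary, the optimal cost per update that can be guaranteed with high probability is $\Theta(\log n\log\log n)$. The upper bound improves the classical worst-case bound of $O(\log^2 n)$. It is also smaller than the $O(\log n(\log\log n)^3)$ bound of the See-Saw algorithm, which is amortized and holds only in expectation. The lower bound rules out logarithmic worst-case cost: there is a distribution over sequences of $n$ insertions on which every algorithm, with overwhelming probability, moves $\Omega(\log n\log\log n)$ items in a single insertion.
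\end{abstract}

\section{Introduction}
A librarian receives one book a day and keeps the collection in alphabetical order, on a shelf ten percent longer than it will ever need to be. Making room for a new book may require moving old ones, and nothing is known about the titles to come. How many books must the librarian be prepared to move \emph{on the worst day}?

Deciding where to leave gaps is a prediction problem without distributional assumptions. Drucker~\cite{Dru13} and Qiao and Valiant~\cite{QV19} showed that such problems need not be hopeless. A forecaster that chooses its own window can predict the mean of any bounded sequence of length $n$ with expected squared error $O(1/\log n)$, and this is optimal. A predictor of this kind drives the See-Saw algorithm~\cite{SeeSaw}, which reduces the librarian's \emph{average} work from $\log^2 n$ to nearly $\log n$. However, a predictor that is right on average can be wrong for a long stretch, during which the books must still be shelved. For the worst day, the best published bounds we know of are $O(\log^2 n)$ and $\Omega(\log n)$. We show that neither is the truth.

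Formally, a \emph{list labeling} algorithm stores at most $n$ items in sorted order in an array of $m$ slots, which is initially empty. An update deletes an item or inserts one at a given rank. Its cost is the number of items that are placed in a new slot; computation is free. The algorithm is online and may be randomized. As in selective prediction, the input is arbitrary but does not depend on the algorithm's coins.

\subsection{Overview of Results}
\paragraph{A bound for every update.} Our first result involves no amortization.

\begin{theorem}\label{thm:upper}
Fix $\eps>0$ and let $m\ge(1+\eps)n$. There is a list labeling algorithm such that, on every sequence of updates, each update costs $O(\log n\log\log n)$ with probability $1-n^{-\omega(1)}$.
\end{theorem}

Think of each of the $\log n$ timescales as owning a $1/\log n$ share of the empty slots. Sections~\ref{sec:fixed} and~\ref{sec:growing} show that $g$ shares suffice to handle $g$ timescales at once, for about $\log n$ expected moves per insertion. The shares of those timescales are then unused, so the next $2g$ timescales can be handled at the same price. After $\log\log n$ doublings, all timescales are covered. Section~\ref{sec:worst} organizes this so that a failed prediction only halves $g$ and never delays an insertion.

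\paragraph{A matching lower bound.} The factor of $\log\log n$ cannot be removed.

\begin{theorem}\label{thm:lower}
Suppose that $m=O(n)$. There is a distribution over sequences of $n$ insertions on which every list labeling algorithm, with probability at least $1-e^{-n^{1/3}}$, pays $\Omega(\log n\log\log n)$ for some insertion.
\end{theorem}

By a union bound, Theorem~\ref{thm:upper} is optimal even if each update may exceed its budget with probability $1/(2n)$. Since no update costs more than $n$, the two theorems also show that the minimax value of the expected largest cost among $n$ insertions is $\Theta(\log n\log\log n)$. The lower bound makes no claim about amortized cost.

The proof shows that the doublings above are forced. If an algorithm takes too many empty slots from any region, then an adversary who guesses that region gains ground, and enough correct guesses leave no empty slots. So the algorithm must start with small bets and compound its winnings. On our random input, each doubling of the winnings costs $\Omega(\log n)$ moves per insertion.

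\subsection{Related Work}
Itai, Konheim and Rodeh~\cite{IKR81} introduced list labeling and achieved amortized cost $O(\log^2n)$. Willard~\cite{Wil92} obtained the same bound in the worst case. Bul\'anek, Kouck\'y and Saks proved that this is optimal for deterministic algorithms~\cite{BKS12}, and that randomized algorithms need $\Omega(\log n)$~\cite{BKS13}. Randomization gives expected cost $O(\log^{3/2}n)$~\cite{BCF22} and expected amortized cost $O(\log n(\log\log n)^3)$~\cite{SeeSaw}. Layering~\cite{Layered} combines a good expected bound with Willard's worst-case bound, but does not lower the latter.

The fact that every sequence is repetitive at some scale underlies~\cite{Dru13,FKT17,QV19}. The idea of using it to place empty slots, with slightly unequal weights on different scales, is due to~\cite{SeeSaw}. Our lower bound combines two earlier ideas: the search for ever more crowded nested intervals~\cite{BKS12}, and a tree-indexed random input that is equally unpredictable at all scales~\cite{QV19}. We also use the logarithmic method~\cite{BS80}, randomized telescoping sums~\cite{RG15}, and stopping-time arguments in the style of John and Nirenberg~\cite{JN61}.

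\paragraph{Notation.} We write $\log$ for $\log_2$, put $L=\log n$, and assume that $n$ is large. The letters $C$ and $c$ denote large and small positive constants that may change from line to line.

\section{Supplying Space to a Fixed List}\label{sec:fixed}
We first study a game in which insertions consume space but do not lengthen the list. Take a complete binary tree with $N$ leaves, and identify each node with its set of leaves.

\begin{definition}
In the \emph{supply game}, each leaf starts with one unit of supply. There are at most $2^g$ rounds, for an integer $g\ge1$. In round $t$, a demand $\nu_t\ge0$ on the leaves is revealed. The player chooses disjoint nodes, redistributes the supply within each, and pays the sum of their sizes. Then $\nu_t$ is subtracted from the supply, which must stay nonnegative. The demands are fixed in advance, and $T$ denotes their total.
\end{definition}

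\begin{proposition}\label{prop:game}
If $T\le cN/g^2$, the supply game can be played at expected cost $O(gT)$.
\end{proposition}

It is essential that this cost does not depend on the depth of the tree. We may reduce to serving only most of the demand.

\begin{lemma}\label{lem:reject}
Suppose that the player may reject the demand of any leaf in any round. If $T\le10^{-4}N/g$, there is a strategy with expected cost $O(gT)$ and expected rejected demand at most $T/8$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Run $\lceil\log g\rceil$ independent copies of this strategy. Copy $k$ owns $2^{-k-1}$ units at each leaf and receives what copy $k-1$ rejects. After rescaling, its expected cost is $O(g2^k8^{-k}T)$.

The demand rejected by all copies has expected total at most $T/g^3$. Serve it from the remaining half unit as follows. Split the elapsed rounds into at most $g+1$ dyadic intervals, using the binary expansion of $t$. Spread the demand of each interval evenly within the maximal nodes on which its average exceeds $\theta=1/(4g+4)$. Each interval then takes at most $2\theta$ from any leaf. Setting up and later undoing an interval costs at most $2/\theta$ times its demand, so the cost is $O(g^2)$ per unit of demand.
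\end{proof}

\subsection{Lazy Averages}
For a function $f$ on the leaves, let $f_v$ be its average on $v$, and let $\osc_v(f)$ be the average of $|f-f_v|$ on $v$. To \emph{flatten} $f$ on $v$ is to replace it there by $f_v$. Note that $|f_w-f_v|\le\osc_v(f)$ when $w$ is a child of $v$.

Let $\theta_j=2^j\cdot10^{-4}/g$, and let $J$ be the least index with $\theta_J\ge1$. For $0\le j\le J$, maintain a function $D^j$, initially zero. In round $t$, add $\nu_t$ to $D^j$. Then, while some node has $\osc_v(D^j)>\theta_j$, flatten $D^j$ on it. This terminates, since each flattening lowers the sum of squares by at least $\theta_j^2$. The maximal nodes flattened in a round are its \emph{$j$-events}. The \emph{level} of an event is the resulting constant value of $D^j$ on it.

\begin{lemma}\label{lem:lazy}
Write $D=D^j$ and $\theta=\theta_j$. The following hold after every round.
\begin{enumerate}[(a)]
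\item The union of the nodes with $D_v>(3k+2)\theta$ has size at most $2^{-k}T/\theta$.
\item The $j$-events of level at most $\lambda$ have total size $O((1+\lambda/\theta)T/\theta)$. All $j$-events together have total size $O(gT/\theta)$.
\item Let $v_1\supsetneq\dots\supsetneq v_k$ be $j$-events, none of which is contained in a later $j$-event. Then $D$ is at least the level of $v_k$ throughout $v_k$, and this level is at least $k\theta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The root has average at most $\theta$. So the maximal nodes with average above $\theta$ have average at most $2\theta$, and their total size is at most $T/\theta$. Inside any node $v$, the maximal nodes with average above $D_v+2\theta$ fill at most half of $v$ and have average at most $D_v+3\theta$. Iterate this $k$ times.

(b) For fixed $\lambda\ge0$, consider $\sum_x(D(x)-\lambda)_+$. Demands raise this sum by at most $T$ in total, and flattening never raises it. A flattening on $v$ with $|D_v-\lambda|\le\theta/4$ lowers the average of $|D-\lambda|$ on $v$ by at least $\theta/2$, so it lowers the sum by at least $\theta|v|/4$. Hence events with level within $\theta/4$ of $\lambda$ have total size at most $4T/\theta$. This gives the first claim. The second follows because, by (a), events of level above $(3g+2)\theta$ have total size at most $2^{-g}T/\theta$ in each round.

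(c) After the event $v_i$, every flattening that meets $v_i$ lies inside it. So $D$ stays at or above the level of $v_i$ there. A nonnegative function with oscillation above $\theta$ has average above $\theta/2$. Thus each level exceeds the previous one by at least $\theta/2$, starting from zero.
\end{proof}

\subsection{Betting at Every Scale}
Keeping supply $1-D^0$ would serve most of the demand, but could cost order $g^2T$. Keeping $1-D^J$ costs only $O(gT)$, but this function may be negative. We break the difference between the two into small transfers, and carry out each one rarely but at a magnified size. The transfers slightly overshoot toward past demand. This creates an expected surplus exactly where the magnification creates variance.

For $1\le j\le J$, put
\[
\kappa_j=j^{-2},\qquad h_j=1+14\sum_{i=j}^J\kappa_i<25,\qquad \Gamma_j=2^{j/2},\qquad r_j=C_1j^6,
\]
where $C_1$ is a large constant. For each $j$ we maintain a family of \emph{bets}. A bet consists of a node, a mean-zero function supported on that node, and a type, \emph{low} or \emph{high}. The \emph{sites} of family $j$ in a round are the maximal nodes among that round's $j$-events and $(j-1)$-events. A site is high if it is such an event with level at least $\Gamma_j$, and low otherwise. We run Algorithm~\ref{alg:bets} at each site.

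\begin{algorithm}[ht]
\caption{Updating family $j$ at a site $v$}\label{alg:bets}
Delete all bets whose nodes are contained in $v$\;
Flatten the remaining high bets on $v$. If $v$ is low, flatten the low bets as well\;
Let $\varphi$ be $h_j(D^j-D^{j-1})$ minus the sum of the remaining bets, and let $a=\max_{w\subseteq v}\osc_w(\varphi)$\;
Build a collection $\mathcal W$ of nodes. Start with $v$, and for each $w\in\mathcal W$ add its \emph{successors}, the maximal nodes $w'\subset w$ with $|\varphi_{w'}-\varphi_w|>2a$. Let $\chi^v=\sum_{w\in\mathcal W}\one_w$\;
For each $w\in\mathcal W$, create a bet on $w$ with the type of $v$: restrict $\varphi+\kappa_j\theta_j\chi^v$ to $w$, flatten it on each successor of $w$, and subtract its average on $w$\;
\end{algorithm}

The successors of $w$ fill at most half of $w$. Hence the nodes of $\mathcal W$ inside any $w\in\mathcal W$ have total size at most $2|w|$.

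The bets depend only on the demands. When a bet $f$ of family $j$ is created, it receives an independent coin $\xi_f\in\{0,1\}$ with mean $p_f=\min\{1,r_j\theta_j/G\}$. Here $G=1$ for a low bet and $G=\Gamma_j$ for a high bet. The player aims for the supply
\[
F=1-D^J+\sum_{\text{bets }f}\frac{\xi_f}{p_f}\,f .
\]
Let $n_j(y)$ be the number of bets in family $j$ whose nodes strictly contain the node $y$.

\begin{lemma}\label{lem:bets}
The following hold after every round.
\begin{enumerate}[(a)]
\item If two bets of the same family and type have nested nodes, then the nodes are distinct and the outer bet is constant on the inner node.
\item Every bet in family $j$ satisfies $|f|\le C\theta_j$.
\item Every node $y$ satisfies $\E F_y\ge1-34D^0_y+\sum_{j=1}^J\kappa_j\left(\theta_jn_j(y)+D^j_y+D^{j-1}_y\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lines 1, 2 and 5 establish (a), and later flattenings preserve it. Consequently, after Line 1, at most one bet of each type is nonconstant on $v$.

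A new bet is bounded by $3a+2\theta_j$, and flattening preserves this bound. At a low site, all remaining bets are constant on $v$, so $a\le50\theta_j$. At a high site, only one low bet can be nonconstant on $v$, so again $a\le C\theta_j$. This proves (b).

For (c), call a site \emph{live} if no later site of its family contains it. Flatten $\chi^v$ on each later site inside $v$. We claim that the bets of family $j$ sum to
\[
h_j(D^j-D^{j-1})+\kappa_j\theta_j\sum_{v\text{ live}}\left(\chi^v-(\chi^v)_v\one_v\right).
\]
Indeed, new demand cancels in $D^j-D^{j-1}$. So in each round, both sides change only by mean-zero functions on the new sites. On each new site they agree up to a constant, by Lines 3 and 5, and hence they agree exactly.

Now average over $y$. Only live sites $v\supsetneq y$ contribute to the last sum. Each contributes at least the number of its surviving bets whose nodes strictly contain $y$, minus $2$. By Lemma~\ref{lem:lazy}(c), there are at most $2D^j_y/\theta_j+2D^{j-1}_y/\theta_{j-1}$ such sites. So family $j$ contributes at least
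\[
h_j(D^j_y-D^{j-1}_y)+\kappa_j\left(\theta_jn_j(y)-4D^j_y-8D^{j-1}_y\right)
\]
to $\E F_y$. Sum over $j$ and use $-D^J+\sum_jh_j(D^j-D^{j-1})=14\sum_j\kappa_jD^j-h_1D^0$.
\end{proof}

\subsection{Analysis of the Strategy}
\begin{proof}[Proof of Lemma~\ref{lem:reject}]
In round $t$, the function $F$ changes by $-\nu_t$ plus mean-zero functions on three kinds of nodes: $J$-events, nodes of created or deleted bets with $\xi_f=1$, and sites where a nonconstant bet with $\xi_f=1$ is flattened. Call the maximal such nodes \emph{changed}. Call a node \emph{solvent} if $F_y\ge0$ for both children $y$ of each of its proper ancestors.

\emph{The strategy.} After updating $F$, the player serves the demand at solvent leaves and rejects the rest. It maintains the invariant that each solvent node $v$ holds supply $|v|F_v$ plus the total demand ever rejected in $v$.

To see that this is possible, consider a solvent node $v$ that is not strictly inside a changed node. The averages that determine its solvency have not increased, so it was solvent before. Also $|v|F_v$ has dropped by exactly the new demand in $v$. So the invariant persists at $v$ without moving any supply into it. Inside each solvent changed node, the player restores the invariant by redistribution. The amounts required at its minimal solvent descendants are nonnegative and have the right sum.

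\emph{The cost.} Let $p$ be the coin probability for the type of a site $v$. The bets created at $v$, their later deletion, and the flattening at $v$ have expected cost $O(p|v|)$. By Lemma~\ref{lem:lazy}(b), family $j$ has expected cost
\[
O\left(r_j\theta_j\cdot\frac{\Gamma_jT}{\theta_j^2}+\frac{r_j\theta_j}{\Gamma_j}\cdot\frac{gT}{\theta_j}\right)=O\left(r_j2^{-j/2}gT\right).
\]
These bounds sum to $O(gT)$. The $J$-events add another $O(gT)$.

\emph{The rejected demand.} Fix a round, a leaf $x$, a family $j$ and a type. List the bets of this family and type whose nodes contain $x$ as $f_1,f_2,\dots$, outermost first. The variables $Y_i=(\xi_{f_i}/p_{f_i}-1)f_i(x)$ are independent and centered, with variance at most $C\theta_jG/r_j$. The H\'ajek--R\'enyi inequality~\cite{HR55} states that
$\Pr[\exists i:|Y_1+\dots+Y_i|\ge b_i]\le\sum_i\operatorname{Var}(Y_i)/b_i^2$
for any nondecreasing positive sequence $(b_i)$. With $b_i=\kappa_j(G+i\theta_j)/16$, the right side is at most $C/(r_j\kappa_j^2)$. For large $C_1$, these probabilities sum to at most $1/16$ over all families and types. Suppose that none of these deviations occurs.

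Let $y$ be a child of an ancestor of $x$, and let $f_1,\dots,f_i$ be the listed bets whose nodes strictly contain $y$. Other bets of this family and type average to zero on $y$. By Lemma~\ref{lem:bets}(a), the first $i-1$ take the same value on $y$ as at $x$. The last contributes at most $CG/r_j$ to $|F_y-\E F_y|$. So this family and type contribute at most $\kappa_j(G+i\theta_j)/8$, and nothing if $i=0$. If the type is high and $i\ge1$, then $D^j_y+D^{j-1}_y\ge\Gamma_j=G$ by Lemma~\ref{lem:lazy}(c). Lemma~\ref{lem:bets}(c) now gives $F_y\ge3/4-34D^0_y$. The average of $D^0$ at most doubles from parent to child. Hence $x$ is solvent, unless $D^0_z>1/100$ for some ancestor $z$ of $x$.

It remains to bound the demand below such nodes. Let $k=2g+10$ and $\lambda=(3k+2)\theta_0\le1/100$. A maximal node $z$ with $D^0_z>\lambda$ is not strictly inside a $0$-event of the current round. So the round's demand in $z$ is at most $|z|D^0_z\le2\lambda|z|$. By Lemma~\ref{lem:lazy}(a), the demand below such nodes, summed over all rounds, is at most $2^g\cdot2(3k+2)2^{-k}T\le T/16$.
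\end{proof}

\section{Supplying Space to a Growing List}\label{sec:growing}
We now account for the new items, which must themselves be moved. It is convenient to make space divisible. Each item holds a nonnegative real \emph{width}, and its \emph{position} is the total width held by earlier items. Shifting width between two consecutive items changes only the position of the second.

\begin{definition}
A \emph{supplier} starts with $N$ old items, each holding spare width $\eta\le1$. Then $T$ new items arrive in at most $2^g$ batches, never at the front of the list. After each batch, the supplier shifts spare width so as to pay one unit to each item of the batch. Paid width stays with its item. The cost of a batch is its size plus the number of other items whose positions change.
\end{definition}\begin{proposition}\label{prop:supplier}
If $T\le c\eta N/g^2$, there is a supplier with expected cost $O(Tg/\eta+Tg\log(2g))$.
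\end{proposition}

We use the supply game where old items dominate, and the following simpler strategy where new items dominate.

\begin{lemma}\label{lem:simple}
If $\eta=1/3$ and $T\le cN$, there is a supplier with expected cost $O(Tg\log(2g))$.
\end{lemma}

\begin{proof}
Rescale so that each old item has spare width $1$. We give each new item $4$ units, of which $3$ are its payment and $1$ is spare. The total spare width $S$ is then deterministic and at least $N/2$.

\emph{One step.} Suppose that each item $e$ has spare width $s(e)>0$, and that $k$ items are to be added. Lay the spare widths end to end on $(0,S]$. For each added item, put a point mass $4$ at the right end of the segment of its predecessor among the existing items.

Let $\theta_j=2^j\max\{10^{-3}/g^2,4k/S\}$, and let $J$ be the largest index with $\theta_J\le1/100$. Then $1\le J=O(\log(2g))$. The \emph{$j$-intervals} are the maximal dyadic subintervals of $(0,S]$ on which the point masses have density above $\theta_j$. Let $d_j\le2\theta_j$ be the function obtained by spreading the mass evenly on each $j$-interval. Using independent coins $\xi_j$ with means $p_j=\min\{1,100J\theta_j\}$, define
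\[
\phi=-d_J+\sum_{j=1}^J\frac{\xi_j}{p_j}\left(1+\frac{J+1-j}{J}\right)(d_j-d_{j-1}).
\]
The new spare width $s'(e)$ is the integral of $1+\phi$ over the segment of $e$. This releases exactly $4k$ units.

Summing the bounds on the terms gives $|\phi|\le0.14$. With $a=\frac1J\sum_{j\ge1}d_j$, we have pointwise
\[
\E\phi=a-2d_0,\qquad \operatorname{Var}\phi\le0.16(a+d_0),\qquad \E\phi^2\le0.44(a+d_0).
\]
In this range $(1+\phi)^{-2}\le1-2\phi+4\phi^2$, so $\E(1+\phi)^{-2}\le1+12\theta_0$. By convexity,
\begin{equation}\label{eq:moment}
\E\,s'(e)^{-2}\le(1+12\theta_0)\,s(e)^{-2}.
\end{equation}

\emph{The strategy.} Writing $t$ in base $g+1$ splits the first $t$ batches into $O(g^2)$ aligned groups, whose lengths are powers of $g+1$. The layout after batch $t$ results from applying one step to each group in order. A group keeps its coins for as long as it appears. The values of $\theta_0$ for these groups sum to $O(1)$. So by~\eqref{eq:moment}, $\E s(e)^{-2}=O(1)$ before every step.

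\emph{The cost.} A step moves an existing item only if its segment starts in the interior of a $J$-interval, or of a $(j-1)$-interval with $\xi_j=1$. There are at most $k$ intervals for each $j$. So, up to an additive $k$, it suffices to count the items whose segments lie entirely in $j$-intervals.

Let $A_l$ be the union of all runs $V$ of consecutive existing items that have at least $2^{-l}\theta_j|V|/4$ added items in or next to them. This set is deterministic. A minimal cover by such runs covers each item at most twice, so $|A_l|=O(2^lk/\theta_j)$.

For the run $V$ contained in a $j$-interval, take the least $l\ge0$ such that its average spare width is at least $2^{-l}$. Then $V\subseteq A_l$. If $l\ge1$, at least half of $V$ has $s(e)<2^{2-l}$, which for any fixed $e$ has probability $O(4^{-l})$. The expected count is therefore $O(\sum_l4^{-l}|A_l|)=O(k/\theta_j)$.

Thus a step moves $O(J^2k)$ items in expectation. When groups merge, an item outside the merged group moves only if it is moved by the new step or was moved by a discarded step. Each new item belongs to $O(g/\log(2g))$ groups over time, which gives the bound.
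\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supplier}]
Group the old items into a power of two of leaves, each with one or two items. Use $\eta$ spare width from each leaf as one unit of supply. Play the supply game with a demand of two units of width for each new item, at the leaf of the preceding old item. By Proposition~\ref{prop:game}, the expected cost of the game is $O(Tg/\eta)$.

Let $\mu_t(v)$ count the new items in $v$ after batch $t$, and let $\nu_t(v)=\mu_t(v)-\mu_{t-1}(v)$. We maintain a collection of disjoint nodes called \emph{regions}. After batch $t$, draw $U_t$ uniformly from $(0,1)$ and consider the maximal nodes with
\[
\mu_t(v)\ge|v|\qquad\text{and}\qquad\nu_t(v)\ge U_t\,\mu_t(v).
\]
Each one that is not already contained in a region becomes a region, replacing those inside it. A leaf qualifies when it first receives new items, so every new item lies in a region.

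Each region, and each leaf outside the regions, holds the total width that the game assigns to it, namely its remaining supply plus its served demand. A region has at most $3\mu_t(v)$ items and width at least $2\mu_t(v)$. When it is created, pay its new items, give every item spare width $1/3$, and start a fresh copy of Lemma~\ref{lem:simple}. Keep all other width at its right end. Restart in the same way whenever a batch would exceed the lemma's limit on insertions. Restarts cost $O(T)$ in total, and the copies of Lemma~\ref{lem:simple} cost $O(Tg\log(2g))$ in expectation.

If batch $t$ has size $T_t$, creating regions costs at most $3\min\{T_t/U_t,T\}$. The expectations sum to at most $3\sum_tT_t(1+\ln(T/T_t))=O(gT)$.

Finally, a redistribution at $v$ in the game moves no item if $v$ lies in a region. Otherwise it moves at most $2|v|+\mu_t(v)$ items. When $\mu_t(v)\ge|v|$, the probability that $v$ lies in no region is at most
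\[
\prod_{t'\le t:\ \mu_{t'}(v)\ge|v|}\frac{\mu_{t'-1}(v)}{\mu_{t'}(v)}\le\frac{|v|}{\mu_t(v)}.
\]
The $U_t$ are independent of the game. So each redistribution at $v$ moves $O(|v|)$ items in expectation.
\end{proof}

\section{Bounding the Cost of Every Update}\label{sec:worst}
We now prove Theorem~\ref{thm:upper}. Assume $\eps\le1$, and let constants depend on $\eps$. Each new item is paid at once by a short-lived borrower of space. That borrower is later repaid by a longer-lived one, and so on. Only the first payment is urgent.

\subsection{The Algorithm}
A deleted item becomes a \emph{ghost}, which stays in the list but is free to move. So deletions cost nothing, and we let the $t$-th insertion occur at time $t$. A real item always holds width at least $1$ and occupies the slot given by the integer part of its position.

Let $w=1+\eps/2$. Each \emph{active} item owns width $w$, of which it may lend $\eps/2$. Lending changes ownership and moves nothing. A new item receives $w$ on arrival and becomes active. Initially there are $n$ active ghosts, preceded by one permanent active ghost.

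Divide time into \emph{epochs} of length $T_0=\lfloor c_0n/L\rfloor$, for a small constant $c_0$. At the end of each epoch, deactivate the first $T_0$ non-permanent active ghosts. These exist because there are at most $n$ real items. We also start with a pool of width $wT_0$ at the front of the list. The total width is at most $(1+\eps)n$.

\paragraph{Blocks.} A \emph{block} is a half-open real time interval with a length $T$ and a \emph{credit} $g$, which is a power of two. Each epoch is a block of credit $1$. At its start, a block borrows $\eps g/(2C_0L)$ from every active item, where $C_0$ is the constant of Lemma~\ref{lem:loans}. With this loan it must deliver width $w$ at each item inserted during the block.

Half of the loan is set aside for the \emph{emergency rule}: take the required width from the nearest lenders at which some of this half remains. Apart from $O(1)$ lenders per insertion, these shifts pass only exhausted lenders, ghosts, and items inserted since the block began. So they involve $O(LT)$ lenders in total.

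A block with $T<8$ is a \emph{leaf}. It pays each new item on arrival by the emergency rule, at cost $O(L)$.

Any other block divides its interval into $2^k$ batches of length $b=T/2^k$, where $k=\min\{g+2,\lfloor\log T\rfloor\}\ge3$. It simulates a fresh supplier on these batches with the other half of its loan, measuring width in units of $w$. All blocks will satisfy $Tg\le T_0$ and $g=O(L)$, so Proposition~\ref{prop:supplier} applies. The total simulated cost $W$ satisfies
\[
\E W=O(Q_gT),\qquad\text{where }Q_g=L+g\log L.
\]
Fix a constant $A$ with $\E W\le AQ_gT/48$. Algorithm~\ref{alg:block} divides the block online into child blocks.

\begin{algorithm}[ht]
\caption{Choosing the children of a block}\label{alg:block}
$\tau_1\gets b$\;
\For{$j=1,2,\dots$ until the block ends}{
Child $j$ has length $\tau_j$, unless less than $2\tau_j$ time remains, in which case it takes all of it\;
If $\tau_j=b$, the child is \emph{quick} and has credit $2g$. Otherwise it is \emph{slow} and has credit $\max\{1,g/2\}$\;
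When the child ends, let $W_j$ be the simulated cost of its batches\;
\lIf{$W_1+\dots+W_j>AQ_gT/4$}{mark child $j$ as an emergency and set $\tau_{j+1}\gets T/4$}
\lElse{$\tau_{j+1}\gets$ the least positive multiple of $b$ that is at least $\max\{\tau_j/2,\,W_j/(AQ_g)\}$}
}
\end{algorithm}

We always have $\tau_j\le T/4$. Hence each child has length between $1$ and $T/2$, and at least half the length of the previous child. Quick children have length exactly $b$. In particular, the condition $Tg\le T_0$ passes from parent to child.

\paragraph{Jobs.} A block \emph{settles} a child in two parts. First, it shifts width $w$ to each item inserted during that child and hands this width to the child. It follows its supplier, or the emergency rule if the child is marked. Second, it reverses all shifts made with the child's loan. The loan is then back at the lenders and is returned.

Let $e_j$ be the end of child $j$, and let $e$ be the end of the block. The last two children are settled by one \emph{job}, in the time window $[e+T/16,e+T/8]$. Every other child $j$ is settled by a job in the window $[e_j+\tau_{j+1}/4,e_j+\tau_{j+1}/2]$. These windows are disjoint and in order. Every block finishes its jobs within an eighth of its length after it ends. Hence each child finishes its own jobs before its settlement starts.

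Each part of a job turns one nonnegative distribution of width into another. Perform the net rightward shifts from left to right, and the net leftward shifts from right to left. Then nothing becomes negative, each step moves one item, and each item is moved at most once. Different jobs can be interleaved, because they shift different widths.

A job whose window has length $\ell$ takes $O(Q_g\ell)$ steps. For the first part, this follows from the choice of $\tau_{j+1}$, and from $\ell=T/16$ for the last job and for emergencies. For the second part, the child has length $O(\ell)$ and credit at most $2g$, so its supplier and its emergency rule have together displaced $O(Q_g\ell)$ items. Items inserted in the meantime add $O(\ell)$ steps.

Finally, the pool settles each epoch during the second quarter of the next epoch. It then collects the width of the ghosts that were just deactivated, whose loans have all been returned. This takes $O(n)$ steps, which we spread evenly at $O(L)$ per insertion.

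\subsection{Bounding the Loans and the Work}
The first lemma shows that no item lends more than $\eps/2$.

\begin{lemma}\label{lem:loans}
Along any chain of nested blocks, the credits sum to $O(L)$ and each is at most $12L$. At any time, the credits of all started but unsettled blocks sum to at most $C_0L$, for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Let $B_0\supset\dots\supset B_k$ be non-leaf blocks, each a child of the previous one. A quick non-leaf child is shorter than its parent by a factor $2^{g+2}$. So for both kinds of children, $g_{i+1}\le g_i/2+2\log(|B_i|/|B_{i+1}|)$. Summing gives
\begin{equation}\label{eq:chain}
\sum_{i=0}^kg_i\le2g_0+4\log(|B_0|/|B_k|).
\end{equation}
A leaf has at most twice its parent's credit, so the first claim follows.

Call a non-leaf block \emph{busy} from its start until an eighth of its length after its end. Apart from at most two epochs, every unsettled block is one of at most two unsettled children of a busy block. So it suffices to bound the credits of the blocks that are busy at a time $t$.

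Let $B_0\supset B_1\supset\cdots$ be the blocks containing $t$. Let $d_i$ be the time since $B_i$ began, or $1$ if that is larger. A child stops being busy before its next sibling ends. So every other busy block lies on a chain of last children that starts at the previous epoch or at the previous sibling of some $B_{i+1}$.

In the latter case, the busy blocks on the chain have lengths between $d_{i+1}$ and $d_i$. By~\eqref{eq:chain}, their credits sum to at most $4g(B_i)+4\log(d_i/d_{i+1})$. Summing over $i$ gives $O(L)$. The chain starting at the previous epoch adds $O(L)$.
\end{proof}

\begin{lemma}\label{lem:work}
For each fixed time interval $I$, with probability $1-n^{-\omega(1)}$,
\[
\sum_{\text{blocks }B\subseteq I}Q_{g(B)}|B|=O(|I|\,L\log L).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:loans} gives $\sum_{B\subseteq I}g(B)|B|=O(L|I|)$. It remains to show that $\sum_{B\subseteq I}|B|=O(|I|\log L)$.

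Consider one non-leaf block. If it has no emergency, then $x_j=\tau_j/b-1$ satisfies $x_{j+1}\le x_j/2+W_j/(AQ_gb)$. A slow child has length at most $4bx_j$, so the slow children have total length at most $8W/(AQ_g)$. An emergency has probability at most $4\E W/(AQ_gT)$. So the expected total length of the slow children is at most $T/4$.

Let $Y_B$ be the total length of $B$ and all its descendants. We claim that $\E Y_B\le f(g)|B|$, where $f(g)=1+2\log(12L/g)$. This holds for leaves. It follows for other blocks by induction, because $1+\frac34(f(g)-2)+\frac14(f(g)+2)=f(g)$. Also $Y_B\le L|B|$ always, since lengths at least halve from parent to child.

For the same reason, the blocks in $I$ that are longer than $|I|/L^3$ have total length $O(|I|\log L)$. Condition on the coins of all blocks longer than $|I|/L^3$. The maximal remaining blocks that meet $I$ are now fixed. They are disjoint, their total length is at most $3|I|$, and their variables $Y_B$ are independent. The sum of these variables has mean $O(|I|\log L)$. By Hoeffding's inequality, it exceeds its mean by $|I|\log L$ with probability at most $\exp(-\frac23L\log^2L)$.
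\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the jobs of each epoch in order of earliest deadline, at speed $CL\log L$. If a deadline would be missed, finish that job at once, so the algorithm is always correct. It is classical~\cite{Hor74} that no deadline is missed if, for every interval $I$, the jobs with windows inside $I$ have total size at most the speed times $|I|$. All windows have length at least $1/4$, so rounding to whole steps affects only $C$.

Charge the job that settles child $j$ to child $j+1$, and charge the last job of a block to the block itself. Each block $B$ is charged $O(Q_{g(B)}|B|)$. If a job's window lies in $I$, the charged block lies in an enlargement of $I$ that has length $O(|I|)$ and integer endpoints. An epoch involves $O(n^2)$ such intervals. By Lemma~\ref{lem:work}, it misses no deadline with probability $1-n^{-\omega(1)}$. At most two epochs have jobs at any time, and all other work is $O(L)$ per insertion.
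\end{proof}

\section{Matching Lower Bound}\label{sec:lower}
Fix the algorithm's coins. The first $\lfloor n/2\rfloor$ insertions are arbitrary, and we call these items \emph{markers}. Gap $z$ lies between markers $z$ and $z+1$. A \emph{window} is now a set of consecutive gaps, and its \emph{vacancy} is its average number of empty slots per gap.

Let $A$ be a large constant depending on $u_0=5m/n$, and let $\delta$ be a power of two in $[A/L,2A/L)$. For a small constant $c_1$, put
\[
W=\frac{c_1\log L}{\delta},\qquad k_0=\lceil10\log L\rceil,\qquad h=\lceil\sqrt L\rceil,\qquad s=\frac{\delta}{32},\qquad s_k=s(k+k_0).
\]
An insertion is \emph{expensive} if it costs more than $W=\Theta(L\log L)$. Given a window $I$, let $y_0$ be the largest power of two not exceeding $|I|/L^3$. Let $y_k=2^{-k}y_0$ and $\lambda_k=2^{-k_0}y_k$.

\subsection{Finding a More Crowded Window}
\begin{lemma}\label{lem:stage}
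For each window $I$ with $|I|\ge n^{1/4}$, there is a random sequence of $\delta y_0$ insertions with the following property. Start from any state in which $I$ has vacancy at most $u\le u_0$. Then, with probability at least $1/25$, one of the following occurs:
\begin{enumerate}[(i)]
\item some insertion is expensive;
\item at some time, for some $0\le k\le h$, a window of length $\lambda_k$ inside $I$ has vacancy below $u-s_k$.
\end{enumerate}
\end{lemma}

The adversary cannot see the window in (ii), but it can guess it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An \emph{attempt} from $I$ proceeds as follows. Draw the sequence of Lemma~\ref{lem:stage}. Choose $k\in\{0,\dots,h\}$ uniformly, and let $\ell=2^{-k_0}\lambda_k$. Play a prefix of the sequence whose length is a uniformly random multiple of $2^{-k_0}\ell$. Choose a uniformly random window $I^+\subseteq I$ of length $\lambda_k-3\ell$ that starts at a multiple of $\ell$. Repeat from $I^+$, unless $|I^+|<n^{1/4}$. Each choice with a given $k$ has probability at least $25\cdot2^{-6(k+k_0)}$, and $|I^+|\ge2^{-2(k+k_0)}|I|$.

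Suppose that (ii) occurs. Then some choice stops fewer than $2^{-k_0}\ell$ insertions later, and places $I^+$ inside the window of (ii) with a margin of $\ell$ on each side. Unless one of these insertions is expensive, fewer than $\ell$ markers move in the meantime. So each margin contains an unmoved marker, which no empty slot can pass. The vacancy of $I^+$ is then at most $(u-s_k)/(1-3\cdot2^{-k_0})\le u-s_k/2$. If (i) occurs, then choosing $k=0$ and the whole sequence produces an expensive insertion.

Case (ii) requires $u>s_k$. So induction on $\lfloor u/s\rfloor$ shows the following. If $I$ has vacancy at most $u$ and $|I|\ge n^{1/4}2^{4u/s}$, then the attempt contains an expensive insertion with probability at least $2^{-6k_0-12u/s}$.

Choose $A$ so that $12u_0/s\le L/20$. Fix a maximum collection of disjoint windows of length $\lfloor\sqrt n\rfloor$, and start each attempt from a uniformly random one. By Markov's inequality, its vacancy is at most $u_0$ with probability at least $1/2$. So from any state, an attempt succeeds with probability at least $n^{-1/10}$. It uses at most $\sqrt n$ insertions, so we can make $\lfloor\sqrt n/2\rfloor$ attempts and then pad the sequence to length $n$. All attempts fail with probability at most $e^{-n^{1/3}}$.
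\end{proof}

\subsection{The Random Sequence}
Let $K_y(r)=(1+r^2/y^2)^{-2}$. The density $\frac2\pi K_1$ is a scaled Student $t$ density with variance $1$. It is self-decomposable~\cite{Hal79}. In particular, there is a symmetric random variable $\Xi$ such that, if $V$ has this density and is independent of $\Xi$, then $\Xi+V/2$ has this density too.\footnote{To check this directly, write the characteristic function as $\varphi(t^2)$ with $\varphi(v)=(1+\sqrt v)e^{-\sqrt v}$. The derivative of $-\ln(\varphi(v)/\varphi(v/4))$ is $\frac{1}{4(1+\sqrt v)}\bigl(1+\frac{1}{2+\sqrt v}\bigr)$, which is completely monotone. So $\varphi(t^2)/\varphi(t^2/4)$ is the characteristic function of a mixture of centered Gaussians.}

Take an infinite binary tree, whose nodes we call \emph{bursts}. A burst $B$ at level $k$ has scale $y_B=y_k$ and a real center $x_B$. The center of the root is uniform in $I$. Each child of $B$ has center $x_B+y_B\Xi$, with a fresh copy of $\Xi$.

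Let $\rho_B$ be the supremum of $|x_{B'}-x_B|/y_B$ over the descendants $B'$ of $B$. The maximum of $2^{i+1}$ copies of $|\Xi|$ has mean at most $2^{(i+1)/2}$. Hence $\E\rho_B\le\sum_i2^{-i}2^{(i+1)/2}<\infty$, and almost surely the centers converge uniformly along branches. Their limits below $B$ form a compact set $S_B$. Given $x_B$, the limit along a fixed branch has density proportional to $K_{y_B}(\cdot-x_B)$.

To play a burst at level $k<h$, play its two children in order. To play a burst at level $h$, make $\delta y_h$ insertions in the gap of $I$ nearest to the limit of its leftmost branch. Thus each burst $B$ makes $\delta y_B$ insertions.

\paragraph{Stopping.} We may assume that (ii) does not hold initially. At most $y_0\log L$ moves precede the first expensive insertion. So within $|I|/L^2$ of each end of $I$, we can fix a marker that moves before then with probability $o(1)$. Let $I'$ be the window between these two markers.

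Stop just before the first insertion that causes (i) or (ii), moves one of these markers, or lies outside $I'$. From then on, regard the array as frozen, so that later insertions neither move nor consume anything. Let $P$ be the probability of stopping. Stopping for a reason other than (i) or (ii) has probability $o(1)$, so it suffices to prove that $P\ge1/20$.

\paragraph{The surplus.} Fix a burst $B$ with level $k$, center $x$ and scale $y$. At a time $t$ during $B$, let $\mu_t(z)$ be the number of empty slots in gap $z$, plus the number of insertions that $B$ has made there so far. Put $\mu_t(z)=u$ for integers $z$ outside $I'$. Moving marker $i$ to the right by $d$ slots transfers $d$ from $\mu_t(i)$ to $\mu_t(i-1)$, and nothing else changes $\mu_t$. For $Y\ge y$, define the \emph{surplus}
\[
M_Y(t)=\sum_zK_Y(z-x)\,(\mu_t(z)-u)+\pi s_kY.
\]

We first approximate it using nonnegative weights. Let $q_t$ be the partial-sum function of $\mu_t-u+2s_k$, vanishing at the left end of $I'$. Since (ii) has not occurred, $q_t(i)-q_t(j)\ge s_k(i-j)-u\lambda_k$ for $j\le i$. Hence
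\[
\bar q_t(i)=s_ki+\max_{j\le i}\,(q_t(j)-s_kj)
\]
is within $u\lambda_k$ of $q_t(i)$, and its increments $\sigma_t(z)$ are at least $s_k$. Summation by parts, together with $\sum_zK_Y(z-x)=\pi Y/2+O(1)$, gives
\begin{equation}\label{eq:positive}
M_Y(t)=\sum_zK_Y(z-x)\,\sigma_t(z)+O(\lambda_k).
\end{equation}
The error term is $o(sy)$, because $\lambda_k\le y/L^{10}$. In particular,
\begin{equation}\label{eq:compare}
M_Y(t)\ge s_kY\qquad\text{and}\qquad\tfrac12M_y(t)\le M_Y(t)\le2(Y/y)^4M_y(t).
\end{equation}
Let $M_B$ be the value of $M_y$ at the start of $B$. The algorithm's \emph{gain} during $B$ is
\[
\gamma_B=\max_t\ln(M_y(t)/M_B)\ge0.
\]

\subsection{Two Bounds on the Gain}
A \emph{move} is the displacement of one marker of $I'$ during one insertion. There are at most $W\delta y_0$ moves. Each move occurs during one burst at every level, and we must avoid charging it to all of them. We separate the levels in two ways. The first uses how far the marker moves. Let $\omega(a)=\min\{a,1/a\}^{1/8}$.

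\begin{lemma}\label{lem:displacement}
We have $y_B\gamma_B\le C\sum\omega(|d|/M_B)$, where the sum runs over the moves during $B$ and $d$ denotes the displacement.
\end{lemma}

\begin{proof}
Consider a move of marker $i$. Put $r=|i-x|$ and $K=K_Y(r)$. The nearest markers on either side that stay fixed during this insertion are at most $W+1$ gaps apart. Also $|d|$ is at most one more than the number of empty slots between them. By~\eqref{eq:positive}, it follows that $|d|K\le CM_Y$.

The move changes $M_Y$ by at most $C|d|K/(Y+r)\le C|d|K^{5/4}/Y$. Using $K\le1$ and $K\le CM_Y/|d|$, the relative change is at most $C\omega(|d|/M_Y)/Y$. In particular, one insertion changes $M_Y$ by a factor $1+o(1)$.

Let $\Sigma$ be the sum in the statement. Suppose that $M_Y$ rises from at most $V$ to at least $e^aV$, where $V\ge M_B$ and $0<a\le1$. During the last upcrossing before it first reaches $e^aV$, the value of $M_Y$ is within a constant factor of $V$. Therefore
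\[
a\le\frac CY\sum\omega(|d|/V)\le\frac CY\left(\frac{V}{M_B}\right)^{1/8}\Sigma.
\]
Taking $Y=y$ and $V=M_B$ gives $y\min\{\gamma_B,1\}\le C\Sigma$, which suffices when $\gamma_B\le3$.

If $\gamma_B>3$, choose $Y$ with $(Y/y)^4=e^{\gamma_B-3}$, and let $V=2(Y/y)^4M_B$. By~\eqref{eq:compare}, we may take $a=1$. This gives $\Sigma\ge cy(Y/y)^{1/2}\ge cy\gamma_B$.
\end{proof}

The second bound uses how far the marker is from the current insertion.

\begin{lemma}\label{lem:distance}
Fix $\zeta>0$. For large $n$, we can write $\gamma_B\le\alpha_B+\beta_B$ with nonnegative terms such that:
\begin{enumerate}[(a)]
\item $\alpha_B$ depends only on the copies of $\Xi$ below $B$, and $\E\alpha_B\le\zeta$;
\item $\sum_By_B\beta_B\le C_\zeta W\delta y_0$, where $C_\zeta$ depends only on $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the set of markers of $I'$ that move during $B$. For a marker $i$, let $i^-\le i\le i^+$ be the nearest markers outside $E$. Let time $0$ denote the start of $B$. Since $q_t$ does not change at $i^-$ or $i^+$,
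\[
\bar q_0(i^-)-O(\lambda_k)\le q_t(i)\le\bar q_0(i^+)+O(\lambda_k).
\]
Sum by parts, using the lower bound to the left of $x$ and the upper bound to the right. This bounds $M_y(t)$ by the value of~\eqref{eq:positive} after the weight $\sigma_0$ between consecutive unmoved markers has been pushed to the gap nearest $x$. Pushing weight past marker $i$ multiplies $K_y$ by at most $\exp(C/(y+|i-x|))$. Hence
\begin{equation}\label{eq:distance}
\gamma_B\le C\sum_{i\in E}\frac{1}{y+|i-x|}+o(1).
\end{equation}

Next we show that $S_B$ has Lebesgue measure zero, following L\'evy's argument for planar Brownian motion (see~\cite{MP10}). Given $x$, the set $S_B$ is the union of the sets $S_1$ and $S_2$ of the two children, which are independent and identically distributed. By scaling, each has expected measure $\E|S_B|/2<\infty$. Thus $0=\E|S_1\cap S_2|=\int\Pr[z\in S_1]^2\,dz$, and so $\E|S_B|=0$.

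For a large constant $D$, let $N_B$ be the $(2y/D)$-neighborhood of $S_B$. If $\rho_B>D$, also include all points within $3\rho_By$ of $x$. By dominated convergence, $\E|N_B|/y\to0$ as $D\to\infty$. The markers $i$ with $[i,i+1]\subseteq N_B$ contribute at most $C|N_B|/y$ to~\eqref{eq:distance}. Let $\alpha_B$ be this bound plus the $o(1)$ term, and choose $D$ so that (a) holds.

Let $\beta_B$ be the contribution of the other markers in $E$. For each of them, pick one of its moves during $B$, and let $R$ be the distance from the marker to the insertion at which that move occurs. By the definition of $N_B$, we have $y/D\le R\le(D+2)(y+|i-x|)$. So the move contributes $O(Dy/R)$ to $y\beta_B$, and only when $y\le DR$. Summing over the scales $y$ gives $O(D^2)$ per move, which proves (b).
\end{proof}

\subsection{The Cost of Compounding}
\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Choose a uniformly random path $B_0,\dots,B_h$, so that a burst $B$ lies on it with probability $y_B/y_0$. Write $X_k=M_{B_k}/y_k$ and $\gamma_k=\gamma_{B_k}$. By~\eqref{eq:compare}, $X_k\ge s_k$.

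Initially, the nonnegative weights in~\eqref{eq:positive} sum to $O(s_0|I|)$ on $I'$, and each weight outside $I'$ is at most $2s_0$. The center of the root is uniform in $I$, so $\E X_0=O(s_0)$. By Jensen's inequality,
\begin{equation}\label{eq:growth}
\E\ln(X_h/X_0)\ge\ln(h/k_0)-O(1).
\end{equation}
We now show that this growth must be paid for.

\emph{One level.} Let $X_k'$ be the conditional expectation of $X_{k+1}$, given the path and everything that precedes the choice of the center of $B_{k+1}$. By the choice of $\Xi$, averaging over this center turns the child's kernel $K_{y_{k+1}}/y_{k+1}$ into the parent's kernel $K_{y_k}/y_k$. Hence
\[
X_k'\le e^{\gamma_k}X_k+\pi s-\Delta_k.
\]
Here $\Delta_k=0$ if $B_{k+1}$ is the first child. Otherwise $\Delta_k$ is the sum of $K_{y_k}(z-x_{B_k})/y_k$ over the gaps $z$ of the insertions made by the first child before stopping. Since $\Delta_k\le\delta/2\le X_k$,
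\begin{equation}\label{eq:level}
\ln(X_k'/X_k)\le2\gamma_k+(\pi s-\Delta_k)/X_k.
\end{equation}
Without stopping, the mean of $\Delta_k$ given the start of $B_k$ would be $(1+o(1))\frac\delta4\cdot\frac2\pi\int K_1^2=(1+o(1))\,5s$, which exceeds $\pi s$. So the last term of~\eqref{eq:level} has expectation at most $P\delta/(2s_k)=16P/(k+k_0)$.

The ratio $Z_k=X_{k+1}/X_k'$ has conditional mean $1$. Define
\[
G=\E\sum_{k<h}\gamma_k\qquad\text{and}\qquad H=\E\sum_{k<h}(Z_k-1-\ln Z_k).
\]
Both are finite, because the surplus is bounded above and below. Summing~\eqref{eq:level} gives
\begin{equation}\label{eq:sum}
\E\ln(X_h/X_0)\le2G-H+16P\ln h.
\end{equation}

\emph{Summing the gains.} Call level $k$ \emph{steep} if $X_k>2^{(k-l)/2}X_l$ for some $l<k$. This is determined at the start of $B_k$. Along any path, the values $M_{B_k}$ at the non-steep levels decrease by a factor of at least $\sqrt2$ from one to the next. So each move contributes $O(1)$ in total to the bounds of Lemma~\ref{lem:displacement} for non-steep bursts. These levels therefore contribute at most $CW\delta$ to $G$.

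By Lemma~\ref{lem:distance}, the steep levels contribute at most $C_\zeta W\delta$ plus $\zeta$ times their expected number. To count them, let $e_i=(\ln(X_{i+1}/X_i)-1/4)_+$. Each steep level $k$ has some $l<k$ with $\sum_{l\le i<k}e_i\ge0.09(k-l)$. Choose such intervals greedily, starting from the last steep level. They are disjoint, so there are at most $C\sum_ie_i$ steep levels. Since $\pi s/X_i=o(1)$, inequality~\eqref{eq:level} gives
\[
e_i\le2\gamma_i+(\ln Z_i-1/5)_+\le2\gamma_i+10(Z_i-1-\ln Z_i).
\]
Thus $G\le(C+C_\zeta)W\delta+C\zeta(G+H)$. Fixing $\zeta$ with $C\zeta\le1/3$ yields $2G-H\le CW\delta=Cc_1\log L$.

Combining this with~\eqref{eq:growth} and~\eqref{eq:sum}, we obtain
\[
(1-o(1))\ln h\le Cc_1\log L+16P\ln h.
\]
Since $\ln h=\Theta(\log L)$, a small enough $c_1$ forces $P\ge1/20$, as required.
\end{proof}

\end{document}
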